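\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hypertexnames=false]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FE}{\mathrm{FE}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\lb}{\underline{b}}
\newcommand{\ub}{\overline{b}}

\title{Bias-aware meta-analysis: short proofs from pointwise inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bias-aware meta-analysis, introduced by Zou and Ding, summarizes a collection of studies by two thresholds: the maximum bias for significance and the minimum bias for compatibility. Its theory approximates both thresholds and shows that the interval between them is asymptotically empty when Cochran's $Q$-test rejects and a heterogeneity-adjusted Wald test does not. The existing proof of this last theorem requires a long analysis of two inverse quantile functions. We replace that analysis by the inequality $(Z+x)^2\leq 2Z^2+2x^2$, which reduces the problem to one linear inequality for $Q$. Two further pointwise inequalities give the approximations of the thresholds, with error bounds valid for every data set. The proofs add no assumptions, and the only normal approximation they use is that of a central chi-squared variable.
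\end{abstract}

\section{Introduction to bias-aware meta-analysis}

\subsection{Literature review and existing proofs}

Meta-analysis pools estimates from separate studies. Fixed-effect meta-analysis (FEMA) takes all of them to be unbiased for one parameter, a hypothesis that the $Q$ statistic of \citet{cochran1954} can test. Random-effects meta-analysis (REMA) adds mean-zero variation between studies \citep{dersimonian1986}. \citet{zou2026} proposed bias-aware meta-analysis (BAMA), in which the biases are nonrandom and only their size is restricted.

Inference under a bound on the bias has an older history. Fixed-length confidence intervals with folded-normal critical values appear in \citet{donoho1994} and \citet{armstrong2018}. For moment condition models, \citet{armstrong2021} paired such intervals with a lower confidence limit for the amount of misspecification, obtained by inverting a noncentral chi-squared test. \citet{lin2026} studied the bias level at which a combined estimator loses significance and named it the b-value.

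\citet{zou2026} proved three theorems about BAMA. The first two construct and approximate the two thresholds. The third compares the thresholds and has by far the longest proof. That proof expands the folded-normal quantile at zero and extends the expansion to a global bound on its inverse. It then applies Chebyshev's inequality, solves a quadratic inequality for $Q$, and substitutes the solution back to bound a noncentrality parameter. It finishes with a limit theorem for noncentral chi-squared variables and a stochastic ordering of conditional distributions. We know of no other proof.

\subsection{Contributions and paper organization}

We prove all three theorems under the original conditions. The method is to bound a random variable pointwise and then take quantiles on both sides.

The main simplification concerns the comparison theorem. One pointwise inequality bounds the noncentral chi-squared quantile by a linear function of the noncentrality. Solving a linear inequality then replaces the Taylor expansion, its global extension, the Chebyshev and quadratic steps, and the noncentral limit theorem. Two inclusions of events replace the ordering of conditional distributions.

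The same method replaces the two inversion lemmas behind the approximations of the thresholds. The exact statements about coverage and test validity already have short, standard proofs. We include those for completeness and claim no novelty for them.

Section~\ref{sec:review} fixes the notation. Section~\ref{sec:bama} treats the maximum bias for significance. Section~\ref{sec:check} treats the minimum bias for compatibility and the comparison. Section~\ref{sec:conclusion} concludes. The supplementary materials give a converse to the comparison theorem and every proof. Our Theorems~\ref{thm:ci}--\ref{thm:empty} correspond to Theorems 1--3 of \citet{zou2026}.

\section{FEMA and REMA: review and notation}
\label{sec:review}

Let $\hat\tau_1,\ldots,\hat\tau_J$ be estimates with known positive variances $\sigma_1^2,\ldots,\sigma_J^2$. FEMA uses
\[
\sigma_{\FE}^2=\Bigl(\sum_{j=1}^J\sigma_j^{-2}\Bigr)^{-1},\qquad
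\lambda_j=\frac{\sigma_{\FE}^2}{\sigma_j^2},\qquad
\hat\tau_{\FE}=\sum_{j=1}^J\lambda_j\hat\tau_j,\qquad
t_{\FE}=\frac{\hat\tau_{\FE}}{\sigma_{\FE}}.
\]
For $J\geq2$, put
\[
Q=\sum_{j=1}^J\sigma_j^{-2}(\hat\tau_j-\hat\tau_{\FE})^2,\qquad
\nu=J-1,\qquad S=\sum_{j=1}^J\lambda_j^2 .
\]
Because $(\max_j\lambda_j)^2\leq S\leq\max_j\lambda_j<1$, the conditions $\max_j\lambda_j\to0$ and $S\to0$ are equivalent.

From REMA we need the DerSimonian--Laird estimator of the between-study variance and the resulting inflated variance estimator for $\hat\tau_{\FE}$ \citep[see][]{henmi2010}. In the present notation, they are
\begin{equation}
\label{eq:rema}
\hat\sigma_{\textup{B}}^2=\frac{\sigma_{\FE}^2(Q-\nu)_+}{1-S},\qquad
\hat\sigma_{\FE\dagger}^2=\sigma_{\FE}^2+S\hat\sigma_{\textup{B}}^2,
\end{equation}
where $y_+=\max(y,0)$. Throughout, the level $\zeta\in(0,1/2)$ is fixed, $\Phi$ is the standard normal distribution function, $z_p=\Phi^{-1}(p)$, and $z=z_{1-\zeta/2}$.

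\section{BAMA}
\label{sec:bama}

\subsection{The model}

\begin{assumption}[BAMA model]
\label{ass:bama}
The estimates are independent, with $\hat\tau_j\sim N(\tau+\Delta_j,\sigma_j^2)$. For a given $b\geq0$, the nonrandom vector $\bm\Delta=(\Delta_1,\ldots,\Delta_J)^\top$ belongs to the cube
\[
\cD_b=\bigl\{\bm\Delta\in\R^J:\max_j|\Delta_j|\leq\sqrt J\,\sigma_{\FE}\,b\bigr\}.
\]
\end{assumption}

The target is $\tau$, and $b$ is the sensitivity parameter. FEMA is the case $b=0$.

\subsection{The maximum bias for significance}

Let $Z\sim N(0,1)$. For $x\geq0$, write $L_\zeta(x)$ for the $(1-\zeta)$ quantile of $|Z+x|$.

\begin{theorem}[Confidence interval and significance threshold]
\label{thm:ci}
Under Assumption~\ref{ass:bama}, the following hold.
\begin{enumerate}[label=(\alph*)]
\item The least constant $L$ such that $[\hat\tau_{\FE}-\sigma_{\FE}L,\ \hat\tau_{\FE}+\sigma_{\FE}L]$ covers $\tau$ with probability at least $1-\zeta$ for all $\bm\Delta\in\cD_b$ is $L_\zeta(\sqrt J\,b)$.
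\item Write $\ub=\ub(\zeta)$ for the least bias level at which this interval includes zero. Then $\ub=0$ when $|t_{\FE}|\leq z$. When $|t_{\FE}|>z$, it is the unique positive solution of
\[
\Phi(|t_{\FE}|-\sqrt J\,\ub)-\Phi(-|t_{\FE}|-\sqrt J\,\ub)=1-\zeta.
\]
\item For every data set,
\[
0\leq\frac{|t_{\FE}|}{\sqrt J}-\ub\leq\frac{z}{\sqrt J}.
\]
In particular, $\ub-|t_{\FE}|/\sqrt J\to0$ in probability as $J\to\infty$.
\end{enumerate}
\end{theorem}

The threshold $\ub$ is the {\it maximum bias for significance}. By Theorem~\ref{thm:ci}(c), $\sqrt J\,\ub\leq|t_{\FE}|$. This crude bound is the only property of $\ub$ that our proof of the comparison theorem uses.

\section{Model checking and comparison of the thresholds}
\label{sec:check}

\subsection{The minimum bias for compatibility}

Define
\[
\kappa=1-\min_{s\in\{-1,1\}^J}\Bigl(\sum_{j=1}^J\lambda_js_j\Bigr)^2,\qquad
\Lambda_b=\kappa Jb^2,\qquad
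\hat b=\frac{\hat\sigma_{\textup{B}}}{\sqrt J\,\sigma_{\FE}}.
\]
Let $p_Q(b)$ be the upper tail probability at $Q$ of the chi-squared distribution with $\nu$ degrees of freedom and noncentrality $\Lambda_b$. The {\it minimum bias for compatibility} $\lb=\lb(\zeta)$ is the least $b\geq0$ with $p_Q(b)\geq\zeta$.

\begin{theorem}[Model check and compatibility threshold]
\label{thm:check}
Let $J\geq2$ and $c_J=\{1+(2J)^{1/4}\}/\zeta$.
\begin{enumerate}[label=(\alph*)]
\item Under Assumption~\ref{ass:bama}, $\PP\{p_Q(b)\leq\alpha\}\leq\alpha$ for all $\alpha\in(0,1)$.
\item For every data set,
\[
|\lb-\hat b|\leq S\hat b+\frac{c_J}{\sqrt{(1-S)J}}.
\]
In particular, if $\max_j\lambda_j\to0$ and $\hat b=O_{\PP}(1)$ as $J\to\infty$, then $\lb-\hat b\to0$ in probability.
\end{enumerate}
\end{theorem}

The first term in Theorem~\ref{thm:check}(b) reflects the concentration of the weights. The second reflects the spread of the reference chi-squared distribution.

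\subsection{When the interval between the thresholds is empty}

A bias level in $[\lb,\ub)$ passes the model check and leaves the effect significant. Consider the event
\[
\cE=\bigl\{p_Q(0)<\zeta,\ |\hat\tau_{\FE}|\leq z\,\hat\sigma_{\FE\dagger}\bigr\},
\]
on which Cochran's test rejects FEMA and the Wald test with inflated variance does not reject $\tau=0$.

\begin{theorem}[Comparison of the thresholds]
\label{thm:empty}
Under Assumption~\ref{ass:bama}, if $\max_j\lambda_j\to0$ as $J\to\infty$, then
\[
\PP(\lb\leq\ub\mid\cE)\longrightarrow0
\]
uniformly over $\tau\in\R$, $b\geq0$ and $\bm\Delta\in\cD_b$. Hence $\PP\{[\lb,\ub)=\varnothing\mid\cE\}\to1$.
\end{theorem}

The conditional probability in Theorem~\ref{thm:empty} is the meaning that \citet{zou2026} give to ``asymptotically empty.'' They impose the condition on the weights in the proof in their October version and in the statement in their December revision. Appendix~\ref{app:additional} shows that it cannot be removed.

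The proof is short for the following reason. Write a noncentral chi-squared variable as $(Z+x)^2+W$, with $W\sim\chi^2_{\nu-1}$ independent of $Z$. Then
\begin{equation}
\label{eq:key}
(Z+x)^2+W\leq(2Z^2+W)+2x^2.
\end{equation}
Neither factor of two matters. Doubling $Z^2$ is negligible beside the fluctuations of $W$, which have order $\sqrt\nu$. Doubling $x^2$ is harmless because we apply \eqref{eq:key} with $x^2\leq t_{\FE}^2$, and on $\cE$ this is at most $z^2$ plus a vanishing fraction of $Q-\nu$.

\begin{remark}[Relation to the original proof]
We retain several ideas of \citet{zou2026}: the representation $(Z+x)^2+W$, the plan of confining $Q$ to a window of length $o(\sqrt\nu)$, the bound on the probability of that window, and the use of the independence of $Q$ and $t_{\FE}$. The random-sign bound on $\kappa$ in the proof of Theorem~\ref{thm:check} is also theirs. What changes in Theorem~\ref{thm:empty} is how we obtain the window and how we handle the conditioning.
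\end{remark}

\begin{remark}[Relation to other chi-squared bounds]
\citet{birge2001} gave exponential tail bounds for noncentral chi-squared variables, and \citet{ouimet2022} surveyed and refined their normal approximations. We use neither. The usual exponential bounds overstate the central quantile by a term of order $\sqrt\nu$, which is too large for Theorem~\ref{thm:empty}, whereas \eqref{eq:key} loses only $o(\sqrt\nu)$.
\end{remark}

\section{Conclusion and future work}
\label{sec:conclusion}

The asymptotic statements about the two BAMA thresholds follow from three pointwise inequalities, one for each theorem. In particular, comparing the thresholds requires no accurate approximation of either. The December revision of \citet{zou2026} also develops BAMA for network meta-analysis, which we have not treated. Since \eqref{eq:key} does not depend on the design, it may be useful there as well.

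\begin{thebibliography}{99}

\bibitem[Armstrong and Koles\'ar(2018)]{armstrong2018}
T.~B. Armstrong and M.~Koles\'ar. Optimal inference in a class of regression models. \emph{Econometrica}, 86:655--683, 2018.

\bibitem[Armstrong and Koles\'ar(2021)]{armstrong2021}
T.~B. Armstrong and M.~Koles\'ar. Sensitivity analysis using approximate moment condition models. \emph{Quantitative Economics}, 12:77--108, 2021.

\bibitem[Birg\'e(2001)]{birge2001}
L.~Birg\'e. An alternative point of view on Lepski's method. In \emph{State of the Art in Probability and Statistics}, pages 113--133. Institute of Mathematical Statistics, 2001.

\bibitem[Cochran(1954)]{cochran1954}
W.~G. Cochran. The combination of estimates from different experiments. \emph{Biometrics}, 10:101--129, 1954.

\bibitem[DerSimonian and Laird(1986)]{dersimonian1986}
R.~DerSimonian and N.~Laird. Meta-analysis in clinical trials. \emph{Controlled Clinical Trials}, 7:177--188, 1986.

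\bibitem[Donoho(1994)]{donoho1994}
D.~L. Donoho. Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22:238--270, 1994.

\bibitem[Henmi and Copas(2010)]{henmi2010}
M.~Henmi and J.~B. Copas. Confidence intervals for random effects meta-analysis and robustness to publication bias. \emph{Statistics in Medicine}, 29:2969--2983, 2010.

\bibitem[Lin et~al.(2026)]{lin2026}
Z.~Lin, P.~J. Bickel, and P.~Ding. Introducing the b-value: combining unbiased and biased estimators from a sensitivity analysis perspective. arXiv:2602.16310, 2026.

\bibitem[Ouimet(2022)]{ouimet2022}
F.~Ouimet. Refined normal approximations for the central and noncentral chi-square distributions and some applications. \emph{Statistics}, 2022. doi:10.1080/02331888.2022.2084544.

\bibitem[Zou and Ding(2026)]{zou2026}
M.~Zou and P.~Ding. Bias-aware meta-analysis: beyond fixed-effect and random-effects meta-analyses. arXiv:2610.32183, October 2026; revised December 2026.

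\end{thebibliography}

\clearpage
\appendix
\numberwithin{equation}{section}

\begin{center}
{\Large\bfseries Supplementary Materials}
\end{center}

Appendix~\ref{app:additional} states a converse to Theorem~\ref{thm:empty}. No other result depends on it.

Appendix~\ref{app:proofs} gives the proofs.
\begin{enumerate}[label=(\alph*)]
\item Appendix~\ref{app:lemmas} records standard Gaussian facts and the three quantile bounds.
\item Appendices~\ref{app:ci}--\ref{app:empty} prove Theorems~\ref{thm:ci}--\ref{thm:empty}.
\item Appendix~\ref{app:converse} proves the converse.
\end{enumerate}

\section{An additional result}
\label{app:additional}

\begin{proposition}[Necessity of the condition on the weights]
\label{prop:converse}
Suppose that $\max_j\lambda_j$ does not tend to zero. Under Assumption~\ref{ass:bama} with $\bm\Delta=0$, there is a sequence of targets $\tau$ for which $\limsup_{J\to\infty}\PP(\lb<\ub\mid\cE)>0$.
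\end{proposition}

Multiplying $\tau$ and all the $\sigma_j$ by a common positive factor changes neither the weights nor this probability. Thus there are also such examples with a fixed target.

\section{Proofs}
\label{app:proofs}

\subsection{Standard facts and a lemma}
\label{app:lemmas}

Let $W\sim\chi^2_{\nu-1}$ be independent of $Z$, with $W=0$ if $\nu=1$. For $x\geq0$, the variable
\[
X_x=(Z+x)^2+W
\]
is chi-squared with $\nu$ degrees of freedom and noncentrality $x^2$. Write $q(x)$ and $q^*$ for the $(1-\zeta)$ quantiles of $X_x$ and $2Z^2+W$. Then
\begin{equation}
\label{eq:accept}
p_Q(b)\geq\zeta\quad\Longleftrightarrow\quad Q\leq q(\sqrt{\Lambda_b}).
\end{equation}

Under Assumption~\ref{ass:bama}, the Gaussian vector $(\hat\tau_j/\sigma_j)_j$ has identity covariance. Its coordinate along the unit vector $(\sigma_{\FE}/\sigma_j)_j$ is $t_{\FE}$, and its orthogonal component has squared length $Q$. Hence $t_{\FE}$ and $Q$ are independent and, with $\Delta_{\FE}=\sum_j\lambda_j\Delta_j$,
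\begin{equation}
\label{eq:law}
t_{\FE}\sim N\Bigl(\frac{\tau+\Delta_{\FE}}{\sigma_{\FE}},1\Bigr),\qquad
Q\sim X_m,\qquad m^2=\sum_{j=1}^J\sigma_j^{-2}(\Delta_j-\Delta_{\FE})^2 .
\end{equation}

For $L,x>0$, the probability $\PP(|Z+x|\leq L)=\Phi(L-x)-\Phi(-L-x)$ has derivative $\Phi'(L+x)-\Phi'(L-x)<0$ in $x$. Thus $|Z+x|$ and $X_x$ are stochastically increasing in $x\geq0$, and $L_\zeta$ is strictly increasing. Both $L_\zeta$ and $q$ are continuous, because $|Z+x|$ and $\sqrt{X_x}$ are $1$-Lipschitz in $x$, and both tend to infinity with $x$. The minima defining $\ub$ and $\lb$ are therefore attained; for $\lb$, note that $\kappa>0$ when $J\geq2$.

\begin{lemma}
\label{lem:quantile}
For every $x\geq0$,
\begin{enumerate}[label=(\alph*)]
\item $x\leq L_\zeta(x)\leq x+z$;
\item $\bigl|\sqrt{\{q(x)-\nu\}_+}-x\bigr|\leq c_J$;
\item $q(x)\leq q^*+2x^2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:quantile}]
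For (a), take $(1-\zeta)$ quantiles in $x+Z\leq|Z+x|\leq x+|Z|$ and use $z_{1-\zeta}>0$. For (c), take $(1-\zeta)$ quantiles in \eqref{eq:key}.

For (b), the nondecreasing function $f(y)=\sqrt{(y-\nu)_+}$ satisfies $|f(y)-f(y')|\leq|y-y'|^{1/2}$. Taking $y=X_x$ and $y'=\nu+(Z+x)^2$ gives
\[
|f(X_x)-x|\leq|W-\nu|^{1/2}+|Z|.
\]
Since $\E(W-\nu)^2=2\nu-1$, the right side has mean at most $(2J)^{1/4}+1=\zeta c_J$. By Markov's inequality, $f(X_x)$ lies in $[x-c_J,x+c_J]$ with probability at least $1-\zeta>\zeta$. Its $(1-\zeta)$ quantile $f\{q(x)\}$ therefore lies in this interval.
\end{proof}

\subsection{The maximum bias for significance}
\label{app:ci}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
By \eqref{eq:law}, the coverage probability is $\PP(|Z+x|\leq L)$ with $x=|\Delta_{\FE}|/\sigma_{\FE}$. It decreases in $x$, and the maximum of $x$ over $\cD_b$ is $\sqrt J\,b$, attained when every $\Delta_j$ equals its upper bound. This proves (a).

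The interval includes zero exactly when $|t_{\FE}|\leq L_\zeta(\sqrt J\,b)$, and $L_\zeta$ increases strictly and continuously from $z$ to infinity. So either $|t_{\FE}|\leq z$ and $\ub=0$, or $\ub$ is the unique positive solution of $L_\zeta(\sqrt J\,\ub)=|t_{\FE}|$. This is (b). Part (c) is immediate in the first case and is Lemma~\ref{lem:quantile}(a) in the second.
\end{proof}

\subsection{The minimum bias for compatibility}
\label{app:check}

\begin{proof}[Proof of Theorem~\ref{thm:check}]
The noncentrality $m^2$ in \eqref{eq:law} is convex in $\bm\Delta$ and equals $Jb^2\{1-(\sum_j\lambda_js_j)^2\}$ at the vertex of $\cD_b$ with signs $s$. Hence $m^2\leq\Lambda_b$ on $\cD_b$. By stochastic monotonicity, $p_Q(b)$ is at least the tail probability computed with the true noncentrality, which is uniform on $(0,1)$. This proves (a).

For (b), put $x=\sqrt{\kappa J}\,\lb$. By \eqref{eq:accept}, either $Q=q(x)$, or $x=0$ and $Q\leq q(0)$. In both cases, Lemma~\ref{lem:quantile}(b) gives $|x-\sqrt{(Q-\nu)_+}|\leq c_J$. By \eqref{eq:rema}, this reads
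\[
\Bigl|\lb-\sqrt{\frac{1-S}{\kappa}}\,\hat b\Bigr|\leq\frac{c_J}{\sqrt{\kappa J}}.
\]
The average of $(\sum_j\lambda_js_j)^2$ over all signs is $S$, so $1-S\leq\kappa\leq1$. The coefficient of $\hat b$ thus lies in $[1-S,1]$, and (b) follows.
\end{proof}

\subsection{Comparison of the thresholds}
\label{app:empty}

\begin{proof}[Proof of Theorem~\ref{thm:empty}]
Put $\varepsilon=z^2S/(1-S)\to0$ and $g(y)=z^2+\varepsilon(y-\nu)_+$. By \eqref{eq:rema} and \eqref{eq:accept},
\[
\cE=\{Q>q(0),\ t_{\FE}^2\leq g(Q)\}.
\]
By the central limit theorem, $(W-\nu)/\sqrt{2\nu}\Rightarrow N(0,1)$. Adding $Z^2$ or $2Z^2$ to $W$ does not change this limit, so
\begin{equation}
\label{eq:clt}
\frac{q(0)-\nu}{\sqrt{2\nu}}\to z_{1-\zeta},\qquad
\frac{q^*-\nu}{\sqrt{2\nu}}\to z_{1-\zeta}.
\end{equation}
Take $J$ large enough that $q(0)>\nu$ and $2\varepsilon<1$.

On $\cE\cap\{\lb\leq\ub\}$, Theorem~\ref{thm:ci}(c) gives $\Lambda_{\lb}\leq J\ub^{\,2}\leq t_{\FE}^2$. Hence, by \eqref{eq:accept} and Lemma~\ref{lem:quantile}(c),
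\[
Q\leq q^*+2t_{\FE}^2\leq q^*+2z^2+2\varepsilon(Q-\nu),
\qquad\text{so}\qquad
Q\leq u:=\nu+\frac{q^*-\nu+2z^2}{1-2\varepsilon}.
\]
By \eqref{eq:clt}, the constant $u$ satisfies $u-q(0)=o(\sqrt\nu)$. Since $Q$ is distributed as $W$ plus an independent variable,
\[
\PP\{q(0)<Q\leq u\}\leq\delta_J:=\sup_{y\in\R}\PP\{y<W\leq y+u-q(0)\}\longrightarrow0.
\]
The limit holds because the distribution function of $(W-\nu)/\sqrt{2\nu}$ converges uniformly to $\Phi$. Stochastic monotonicity gives $\PP\{Q>q(0)\}\geq\zeta$, so $\PP(Q>u)\geq\zeta-\delta_J$.

Finally, let $\cA=\{t_{\FE}^2\leq g(u)\}$. Since $g$ is nondecreasing and $u>q^*\geq q(0)$,
\[
\cE\cap\{\lb\leq\ub\}\subseteq\cA\cap\{q(0)<Q\leq u\},
\qquad
\cE\supseteq\cA\cap\{Q>u\}.
\]
The event $\cA$ has positive probability and is independent of $Q$. Its probability cancels, leaving, for large $J$,
\[
\PP(\lb\leq\ub\mid\cE)\leq\frac{\PP\{q(0)<Q\leq u\}}{\PP(Q>u)}\leq\frac{\delta_J}{\zeta-\delta_J}\longrightarrow0.
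\]
The last bound does not involve $\tau$, $b$ or $\bm\Delta$.
\end{proof}

\subsection{Necessity of the condition on the weights}
\label{app:converse}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Define $\varepsilon$ and $g$ as in Appendix~\ref{app:empty}, and pass to a subsequence with $S\geq S_0>0$. Put $a=z^2S_0z_{1-\zeta}/3$ and $x=(a\sqrt{2\nu})^{1/2}$, and choose $\tau>0$ with $\kappa\tau^2/\sigma_{\FE}^2=2x^2$. By \eqref{eq:law} and Theorem~\ref{thm:ci}(c), both $\kappa t_{\FE}^2$ and $\Lambda_{\ub}$ equal $\{2+o_{\PP}(1)\}x^2$. Since $\kappa\geq1-S$, we have $\kappa\varepsilon\geq z^2S_0$, so \eqref{eq:clt} gives $\kappa g\{q(0)\}\geq\{3+o(1)\}x^2$.

Thus, with probability tending to one, $t_{\FE}^2\leq g\{q(0)\}$ and $\Lambda_{\ub}>x^2$. When these hold, $q(0)<Q\leq q(x)$ implies both $\cE$ and $\Lambda_{\lb}\leq x^2<\Lambda_{\ub}$. Here $Q\sim X_0$ and $(X_x-X_0)/\sqrt{2\nu}\to a$ in probability, so the central limit theorem gives
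\[
\PP\{q(0)<Q\leq q(x)\}\longrightarrow\Phi(z_{1-\zeta}+a)-\Phi(z_{1-\zeta})>0.
\]
The result follows from $\PP(\lb<\ub\mid\cE)\geq\PP(\cE\cap\{\lb<\ub\})$.
\end{proof}

\end{document}
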